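# Sharp Exponents for the Smallest SDPI Constants of Quantum $f$-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classically, no $f$-divergence with $f''(1)>0$ has a smaller strong data-processing inequality (SDPI) constant than the $\chi^2$-divergence. Tan, Tomamichel and George bounded the contraction rate of a primitive quantum channel by the SDPI constant of each non-commutative $\chi^2_g$-divergence. Let $t$ be the best of these bounds. We ask how much it can be improved by using other quantum $f$-divergences, required only to satisfy data processing and classical consistency. For every $t\in(0,1)$ we give a two-qubit channel and a divergence whose SDPI constant is $t^{3/2}$, which is the true rate. Conversely, in every dimension, each quantum $f$-divergence with $f''(1)>0$ has SDPI constant at least $t^{3/2}$, up to an absolute constant and a power of $\log(e/t)$. For extensions of the power divergence of order $\alpha\in[1,2]$, the optimal exponent as $t\to0$ is $2-1/\alpha$. For divergences with the direct-sum property it is $1$.

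## I. Introduction

An SDPI constant records how much one use of a channel shrinks the divergence from a reference state. Among classical $f$-divergences with $f''(1)>0$, the $\chi^2$-divergence has the smallest constant [2], [3]. This constant also bounds the asymptotic contraction rate of a Markov chain [4], [5], so changing $f$ never gives a better one-step bound on that rate.

The quantum setting has a whole family of divergences $\chi^2_g$, indexed by standard monotone functions $g\in\mathcal M_{\rm st}$ [6], [7]. Tan, Tomamichel and George [1] consider every extension $\mathbb D_f$ of a classical $f$-divergence that obeys data processing. Under regularity assumptions on $f$, they prove that a primitive channel $\mathcal E$ with fixed point $\pi$ satisfies

$$R(\mathcal E):=\lim_{n\to\infty}\eta_{\mathbb D_f}(\mathcal E^{\circ n},\pi)^{1/n}\le\eta_{\chi^2_g}(\mathcal E,\pi)\qquad\text{for all }g\in\mathcal M_{\rm st}.\tag{1}$$

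They also show that $\eta_{\chi_g^2}\le\eta_{\mathbb D_f}$ when $\mathbb D_f$ is *locally* $\chi^2_g$, meaning that its second-order expansion is a multiple of $\chi^2_g$. They expect most quantum $f$-divergences to have this property.

The right side of (1) may be replaced by the SDPI constant of any quantum $f$-divergence (Proposition 4). We determine the exponent that this replacement can gain. The first result needs no locality assumption. The class $\mathcal F_{\rm Pin}$ and the other terms are defined in Section II.

**Theorem 1.** *Let $f\in\mathcal F_{\rm Pin}$. Let $\alpha=2$, or let $1<\alpha<2$ and suppose that for some $L$,*

$$f(y)/y^\alpha\le L\,f(x)/x^\alpha\qquad\text{whenever }2\le x\le y.\tag{2}$$

*For every quantum $f$-divergence $\mathbb D_f$ there is a $g\in\mathcal M_{\rm st}$ such that, for all channels $\mathcal E$ and states $\sigma$ with $\sigma>0$ and $\mathcal E(\sigma)>0$,*

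$$\eta_{\chi^2_g}(\mathcal E,\sigma)\le C\,\eta^{\frac{\alpha}{2\alpha-1}}\log^4(e/\eta),\qquad \eta:=\eta_{\mathbb D_f}(\mathcal E,\sigma).\tag{3}$$

*The constant $C$ depends only on $f$ and $\alpha$, and is absolute for $\alpha=2$.*

*If $\mathbb D_f$ has the direct-sum property, then for each $\gamma\in(0,1)$ there is a $g$ for which the right side of (3) can be replaced by $C_\gamma\eta^{1-\gamma}$.*

The second result shows that the exponent in (3) is optimal. Put

$$f_\alpha(x)=\frac{x^\alpha-1-\alpha(x-1)}{\alpha-1}\quad(1<\alpha\le2),\qquad f_1(x)=x\log x-x+1 .$$

**Theorem 2.** *Let $1\le\alpha\le2$. For every sufficiently small $t>0$, and for every $t\in(0,1)$ if $\alpha=2$, there are a primitive two-qubit channel $\mathcal E_t$ with fixed point $\pi_t$ and a quantum $f_\alpha$-divergence $\mathbb D^{(t)}$ such that*

$$\eta_{\chi^2_g}(\mathcal E_t,\pi_t)=t\ \text{ for all }g\in\mathcal M_{\rm st},\qquad \eta_{\mathbb D^{(t)}}(\mathcal E_t,\pi_t)=R(\mathcal E_t).$$

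*Here $R(\mathcal E_t)$ equals $t^{3/2}$ for $\alpha=2$, is of order $t^{2-1/\alpha}$ for $1<\alpha<2$, and is of order $t/\log(1/t)$ for $\alpha=1$.*

*Moreover, if $h(t)\to\infty$ as $t\to0$, however slowly, then a single jointly convex quantum $f_\alpha$-divergence $\mathbb D$ satisfies $\eta_{\mathbb D}(\mathcal E_t,\pi_t)\le h(t)R(\mathcal E_t)$ along a sequence $t\to0$.*

Thus the family $\chi^2_g$ need not contain the smallest SDPI constant. The bound (1) can be improved to its $3/2$ power, and to no higher power.

Earlier inequalities of the form $\eta_{\chi^2_g}\le\eta_{\mathbb D_f}$ rest on locality: see [8] for Petz divergences, [9] for Hirche–Tomamichel divergences, and [1] in general. Coefficients within the Petz families are compared and separated in [10], [11]. Bounds in the opposite direction, with losses that depend on the reference state or the dimension, appear in [5], [12]. Optimizing mixing-time bounds over $g$ is proposed in [13]. An eigenvalue argument used for the trace norm in [7] adapts to give the exponent $1/2$ in (3), as we explain in Section V. We know of no earlier bound with a larger exponent that does not assume locality.

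Section III proves Theorem 1 and Section IV proves Theorem 2. Three auxiliary statements are proved in the Appendix.

## II. Preliminaries

Hilbert spaces are finite-dimensional, and channels may change the dimension. A channel is primitive if its iterates take every state to one full-rank state in the limit. We write $\sigma(A)=\operatorname{Tr}[\sigma A]$ and $S=|0\rangle\langle1|+|1\rangle\langle0|$. For Hermitian $A$, put
$$X_A=\sigma^{1/2}(A-\sigma(A))\sigma^{1/2}.$$

Constants hidden in $\lesssim$ and $\asymp$ depend at most on $f$, $\alpha$ and the parameter $\kappa$ of Lemma 6. Unlike those in [1], they never depend on the dimension or the states. They also do not depend on the chosen extension $\mathbb D_f$.

**Definition 1.** The class $\mathcal F_{\rm Pin}$ consists of the convex $C^2$ functions on $(0,\infty)$ with $f(1)=f'(1)=0$ and $f''(1)>0$. (The last condition is equivalent to the Pinsker condition of [1].) A *quantum $f$-divergence* assigns a value $\mathbb D_f(\rho\Vert\sigma)\in[0,\infty]$ to each pair of states on each space, does not increase under channels, and equals the classical $D_f$ on commuting pairs. It has the *direct-sum property* if, for all probability vectors $(w_i)$,

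$$\mathbb D_f\Big(\bigoplus_i w_i\rho_i\Big\Vert\bigoplus_i w_i\sigma_i\Big)=\sum_i w_i\,\mathbb D_f(\rho_i\Vert\sigma_i).$$

**Definition 2.** The *SDPI constant* $\eta_{\mathbb D_f}(\mathcal E,\sigma)$ is the supremum of $\mathbb D_f(\mathcal E(\rho)\Vert\mathcal E(\sigma))/\mathbb D_f(\rho\Vert\sigma)$ over states with $0<\mathbb D_f(\rho\Vert\sigma)<\infty$.

**Definition 3.** The class $\mathcal M_{\rm st}$ consists of the operator monotone decreasing $g:(0,\infty)\to(0,\infty)$ with $g(1)=1$ and $g(1/x)=xg(x)$. In an eigenbasis of $\sigma>0$, with eigenvalues $p_i$,

$$\chi^2_g(\rho\Vert\sigma)=\sum_{i,j}\frac{g(p_i/p_j)}{p_j}\,|(\rho-\sigma)_{ij}|^2 .\tag{4}$$

Each $\chi^2_g$ obeys data processing and extends the classical $\chi^2$-divergence [6], [7]. The choice $g(x)=2/(1+x)$ gives $\chi^2_{\min}$, and $g(x)=(1+x)/(2x)$ gives $\chi^2_{\max}(\rho\Vert\sigma)=\operatorname{Tr}[\sigma^{-1}(\rho-\sigma)^2]$.

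We use two further quantum $f$-divergences, both jointly convex. The measured divergence $D_f^{\rm meas}$ is the supremum of $D_f$ over measurements. The maximal divergence $D_f^{\max}$ is the infimum of $D_f$ over classical pairs that some channel maps to $(\rho,\sigma)$ [14]. Data processing gives $D_f^{\rm meas}\le\mathbb D_f\le D_f^{\max}$.

## III. General lower bounds on SDPI constants

Fix $f\in\mathcal F_{\rm Pin}$ and $\mathbb D_f$. The divergence may have no second-order expansion, but it still defines a norm on perturbations of each state. Part (ii) below is a form of Matsumoto's bounds for monotone metrics [15].

**Lemma 3.** *For each $\sigma>0$ there is a norm $\|\cdot\|_\sigma$ on traceless Hermitian operators such that:*

*(i) $\|\mathcal E(X)\|^2_{\mathcal E(\sigma)}\le\eta_{\mathbb D_f}(\mathcal E,\sigma)\|X\|_\sigma^2\le\|X\|_\sigma^2$ whenever $\mathcal E(\sigma)>0$;*

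*(ii) $\|X_A\|_\sigma^2\le\sigma(A^2)$ and $\operatorname{Tr}[AX]^2\le\sigma(A^2)\|X\|_\sigma^2$ for Hermitian $A$;*

*(iii) under the direct-sum property, $\|X\oplus0\|^2_{w\sigma\oplus(1-w)}=\|X\|_\sigma^2/w$ for $0<w<1$.*

The next statement is the argument of [1] combined with Gelfand's formula.

**Proposition 4.** *For a primitive channel, the limit in (1) is the squared spectral radius of $\mathcal E$ on traceless operators. It is therefore independent of $\mathbb D_f$, and $R(\mathcal E)\le\eta_{\mathbb D_f}(\mathcal E,\pi)$.*

Now fix $\mathcal E$, $\sigma$ and $\eta$ as in Theorem 1, and put $\tau=\mathcal E(\sigma)$. If $\eta=0$, Lemma 3(i) shows that every $\eta_{\chi^2_g}$ vanishes, so assume $\eta>0$. Define

$$\beta(A,B)=\operatorname{Tr}[B\,\mathcal E(\sigma^{1/2}A\sigma^{1/2})],\qquad \operatorname{cov}(A,B)=\beta(A,B)-\sigma(A)\tau(B).$$

For Hermitian arguments, $\operatorname{cov}(A,B)=\operatorname{Tr}[B\,\mathcal E(X_A)]$.

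We split operators into pieces that behave like the off-diagonal entry of a qubit. The covariance of two pieces is then bounded in two ways, by passing to an actual qubit and by classical tests. The first bound weakens for pieces of small probability, while the second strengthens. Balancing them produces the exponent.

Let $\Pi_j$ be the spectral projection of $\sigma$ onto $(2^{-j-1},2^{-j}]$. An operator $a$ has *degree* $m\ge0$ if $a=\sum_j\Pi_{j+m}a\Pi_j$. Its nonzero entries $a_{ij}$ have $2^{-m-1}<p_i/p_j<2^{-m+1}$. Hence $\sigma(aa^*)\le2^{1-m}\sigma(a^*a)$, and $\sigma(a)=0$ if $m\ge1$.

**Definition 4.** For integers $m,k\ge0$, an *$(m,k)$-atom* for $\sigma$ is an operator $a$ of degree $m$ such that $\|a\|_\infty\le1$ and $a=aQ$ for a projection $Q$ with $\sigma(Q)\le2^{-k}$.

Below, $a$ is an $(m,k)$-atom for $\sigma$ and $b$ is an $(n,l)$-atom for $\tau$, with projections $Q$ and $Q'$. We set

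$$\delta=2^{-k},\qquad\delta'=2^{-l},\qquad\varepsilon=2^{-m}\delta,\qquad\varepsilon'=2^{-n}\delta',$$

$$A=a+a^*,\qquad B=b+b^*,\qquad\theta=\frac{\operatorname{cov}(A,B)^2}{\varepsilon\delta'} .$$

Then $\sigma(aa^*)\le2\varepsilon$ and $\tau(bb^*)\le2\varepsilon'$. The first estimate uses only that $\mathcal E$ is a channel.

**Lemma 5.** *We have*

$$\operatorname{cov}(A,B)^2\lesssim\beta(aa^*,bb^*)\beta(Q,Q')+\beta(aa^*,Q')\beta(Q,bb^*)+\varepsilon\varepsilon'\delta\delta',\tag{5}$$

$$\theta\lesssim\min(1,\varepsilon'/\varepsilon)\min(1,\delta/\delta')\le\min(1,2^{m-n}).\tag{6}$$

*Proof.* Write $\mathcal E(\sigma^{1/2}\cdot\sigma^{1/2})=\sum_iV_i\cdot V_i^*$. Then $\beta(xy^*,zw^*)=\sum_i\operatorname{Tr}[(w^*V_ix)(z^*V_iy)^*]$, so Cauchy–Schwarz gives

$$|\beta(xy^*,zw^*)|^2\le\beta(xx^*,ww^*)\,\beta(yy^*,zz^*).$$

Apply this with $(x,y)=(a,Q)$ and with $(z,w)=(b,Q')$ or $(Q',b)$. This bounds $\beta(a,b)$ and $\beta(a,b^*)$. The other two terms of $\beta(A,B)$ are their conjugates. Also $|\sigma(a)|^2\le\sigma(aa^*)\sigma(Q)\le2\varepsilon\delta$, and likewise for $b$. This proves (5).

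For $0\le E,E'\le1$ we have $\beta(E,E')\le\min(\sigma(E),\tau(E'))$. Since $\varepsilon\le\delta$ and $\varepsilon'\le\delta'$,
$$\min(\varepsilon,\delta')\min(\delta,\varepsilon')\le\min(\varepsilon,\varepsilon')\min(\delta,\delta').$$
So each term on the right of (5) is $\lesssim\min(\varepsilon,\varepsilon')\min(\delta,\delta')$, which gives (6). ∎

The next lemma reduces Theorem 1 to a bound on $\theta$. It adapts the atomic decomposition of Keel and Tao [16]. The construction of $g$ follows a standard idea from interpolation theory [17].

**Lemma 6.** *Let $0<\kappa\le1/2$, and let $(\Psi_m)_{m\ge0}$ be positive with*

$$\tfrac12\,2^{\kappa(n-m)}\le\Psi_n/\Psi_m\le2^{(1-\kappa)(n-m)}\qquad(n\ge m).\tag{7}$$

*There is a $g\in\mathcal M_{\rm st}$, depending only on $\Psi$, with the following property. If $0<\lambda\le1$ and $\theta\lesssim\lambda\Psi_m/\Psi_n$ for all pairs of atoms, then $\eta_{\chi^2_g}(\mathcal E,\sigma)\lesssim\lambda\log^4(e/\lambda)$.*

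*Proof.* Scale so that $\Psi_0=1$, and define

$$g(x)=c\sum_{j\ge0}2^{-j}\Psi_j\Big(\frac1{x+2^{-j}}+\frac1{1+2^{-j}x}\Big),$$

with $c$ chosen so that $g(1)=1$. The series converges by (7). Each summand is operator monotone decreasing and has the required symmetry, so $g\in\mathcal M_{\rm st}$. For $2^{-m-1}\le x\le2^{-m+1}$, (7) gives
$$g(x)/c\asymp\sum_j\Psi_j\min(1,2^{m-j})\asymp\Psi_m .$$
In particular $c\asymp1$.

Write an arbitrary state as $\rho=\sigma+X_H$ with $\sigma(H)=0$. Decompose $H=\sum_{m\ge0}(a_m+a_m^*)$ with $a_m$ of degree $m$ and $a_0$ Hermitian. By (4),

$$\chi^2_g(\rho\Vert\sigma)=\sum_{i,j}p_i\,g(p_i/p_j)|H_{ij}|^2\asymp\sum_m2^{-m}\Psi_m\,\sigma(a_m^*a_m).\tag{8}$$

Decompose Hermitian output operators in the same way, as $H'=\sum_n(b_n+b_n^*)$. Duality for the weighted norm (4) gives

$$\chi^2_g(\mathcal E(\rho)\Vert\tau)\asymp\sup_{H'\ne0}\frac{\operatorname{cov}(H,H')^2}{\sum_n\Psi_n^{-1}\tau(b_n^*b_n)} .\tag{9}$$

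Next split $a_m$ into atoms. The spectral projections of $|a_m|=(a_m^*a_m)^{1/2}$ have degree $0$. Let
$$s(u)=\min\{v\ge0:\sigma(\mathbf 1_{|a_m|>v})\le u\}.$$
This function is non-increasing, with $s(1)=0$ and $\int_0^1s(u)^2\,du=\sigma(a_m^*a_m)$. Put $x_{mk}=s(2^{-k-1})$, and let $Q_k$ be the spectral projection of $|a_m|$ onto $(s(2^{-k}),s(2^{-k-1})]$. Then $a_m=\sum_{k\ge0}a_mQ_k$, and $a_mQ_k$ is $x_{mk}$ times an $(m,k)$-atom. Comparison with the integral gives
$$\sum_k2^{-k}x_{mk}^2\le4\sigma(a_m^*a_m).$$
Define $y_{nl}$ from $b_n$ in the same way. With $\hat x_{mk}=x_{mk}(2^{-m-k}\Psi_m)^{1/2}$ and $\hat y_{nl}=y_{nl}(2^{-l}/\Psi_n)^{1/2}$,

$$|\operatorname{cov}(H,H')|\le\sum_{m,k,n,l}\hat x_{mk}\,\hat y_{nl}\,\big(\theta\,\Psi_n/\Psi_m\big)^{1/2},\tag{10}$$

where $\theta$ belongs to the corresponding pair of atoms.

Write $\varepsilon'/\varepsilon=2^i$ and $\delta/\delta'=2^j$, so that $i+j=m-n$ and $j=l-k$. By (7), $\Psi_n/\Psi_m\le2\cdot2^{-\zeta(i+j)}$ for some $\zeta\in\{\kappa,1-\kappa\}$. Hence (6) gives

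$$\theta\,\Psi_n/\Psi_m\lesssim2^{-\kappa(|i|+|j|)}\le2^{-\kappa\max(|m-n|,|k-l|)} .$$

The same quantity is $\lesssim\lambda$ by hypothesis, and

$$\sum_{(u,v)\in\mathbb Z^2}\min\big(\lambda,2^{-\kappa\max(|u|,|v|)}\big)^{1/2}\lesssim\sqrt\lambda\,\log^2(e/\lambda).$$

By Young's convolution inequality, (10) is therefore $\lesssim\sqrt\lambda\log^2(e/\lambda)\,\|\hat x\|_2\|\hat y\|_2$. Up to a factor $4$, $\|\hat x\|_2^2$ is at most the last sum in (8), and $\|\hat y\|_2^2$ is at most the denominator in (9). The claim follows. ∎

We will build $\Psi$ from the values of the norm on qubits. Put

$$\omega_m=\frac{\operatorname{diag}(2^m,1)}{2^m+1},\qquad\Phi_m=\|S\|^2_{\omega_m}.$$

**Lemma 7.** *For $n\ge m$ we have $\frac12\le\Phi_n/\Phi_m\le2^{n-m}$. Every pair of atoms satisfies*

$$\delta\delta'\,\theta\le2^{10}\,\eta\,\Phi_m/\Phi_n .\tag{11}$$

*Under the direct-sum property, (11) holds without the factor $\delta\delta'$.*

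*Proof.* An amplitude-damping channel that retains a fraction $u$ of the population of one level multiplies $S$ by $\sqrt u$. Damping level $1$ with a suitable $u\ge2^{m-n}$ maps $\omega_m$ to $\omega_n$. Damping level $0$ with a suitable $u\ge1/2$ maps $\omega_n$ to $\omega_m$. Lemma 3(i) gives the first claim.

Let $\delta\le w\le1$ and $\omega=w\omega_m\oplus(1-w)$, omitting the third level if $w=1$. Extend $S$ by zero and put $\nu=\|S\|_\omega$. We claim that, for all traceless Hermitian $X$,

$$\|X_A\|_\sigma\le4w2^{-m/2}\nu,\qquad|\operatorname{Tr}[AX]|\le8\|X\|_\sigma/\nu .\tag{12}$$

If $m=0$, Lemma 3(ii) gives $\nu^2=4/w$. It then gives (12), because $\sigma(A^2)\le6\delta\le6w$.

Let $m\ge1$. Put $v_0=Q/\sqrt2$ and $v_1=a/\sqrt8$, and define a completely positive map $\Lambda_0$ through its adjoint,
$$\Lambda_0^*(Z)=\sum_{i,j\in\{0,1\}}Z_{ij}\,v_iv_j^* .$$
Then $\Lambda_0^*(1)\le5/8$ and $\Lambda_0^*(S)=A/4$. Since $\sigma(a)=0$, the matrix $\Lambda_0(\sigma)$ is diagonal. Its two entries are at most $\delta/2$ and $2^{-m-2}\delta$, so $\Lambda_0(\sigma)\le\omega$. Let $\xi$ be the diagonal state proportional to $\omega-\Lambda_0(\sigma)$. The channel
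$$\Lambda(X)=\Lambda_0(X)+(\operatorname{Tr}X-\operatorname{Tr}\Lambda_0(X))\,\xi$$
satisfies $\Lambda(\sigma)=\omega$ and $\Lambda^*(S)=A/4$.

Its Petz map $Z\mapsto\sigma^{1/2}\Lambda^*(\omega^{-1/2}Z\omega^{-1/2})\sigma^{1/2}$ is a channel that takes $\omega$ to $\sigma$ and $4\sqrt{\omega_{00}\omega_{11}}\,S$ to $X_A$. As $\sqrt{\omega_{00}\omega_{11}}\le w2^{-m/2}$, the first half of (12) follows.

For the second half, let $Z=\Lambda(X)$. Its only off-diagonal entries are $z=Z_{01}$ and $\bar z$. Let $U$ flip the sign of $|1\rangle$. Then $(Z-UZU)/2$ is conjugate to $|z|S$ by a diagonal unitary. Diagonal unitaries preserve $\|\cdot\|_\omega$, so $|z|\nu\le\|Z\|_\omega\le\|X\|_\sigma$. Finally, $|\operatorname{Tr}[AX]|=4|\operatorname{Tr}[SZ]|\le8|z|$. This proves (12).

Apply the first half of (12) to $a$ and the second half to $b$, with parameters $w'$ and $\nu'$. Lemma 3(i) yields
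$$|\operatorname{cov}(A,B)|\le32\sqrt\eta\,w2^{-m/2}\nu/\nu' .$$
Taking $w=w'=1$ gives (11). Under the direct-sum property, take $w=\delta$ and $w'=\delta'$. Then $\nu^2=\Phi_m/\delta$ and $\nu'^2=\Phi_n/\delta'$ by Lemma 3(iii). ∎

We turn to classical tests. The following lemma is the only place where (2) is used, and the only source of dependence on $f$ in the constant of Theorem 1. Put $\phi(u)=\min(u^2,u^\alpha)$.

**Lemma 8.** *Let $0\le E\le M$ with $M\ge1$, and let $0\le E'\le1$. If $\sigma(E)\le x\le1$ and $\tau(E')\le y$ with $y>0$, then*

$$y\,\phi\big(|\operatorname{cov}(E,E')|/y\big)\lesssim\eta\,x\,M^{\alpha-1}.$$

*For $\alpha=2$ the implied constant is $1$.*

**Lemma 9.** *Put $r=1-1/\alpha\in(0,\frac12]$ and $J=\delta\delta'+\eta$. Every pair of atoms satisfies*

$$\theta\lesssim T:=\eta^{1-r}\,(2^{m-n}J)^r .$$

*Proof.* Let $0\le E,E'\le1$ be nonzero, with $x=\sigma(E)$ and $y=\tau(E')$. Apply Lemma 8 to $E/x$, which has mean $1$, with $M=1/x$. Either $|\operatorname{cov}(E,E')|\le xy$, or $|\operatorname{cov}(E,E')|^\alpha\lesssim\eta xy^{\alpha-1}$. Thus

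$$\beta(E,E')\lesssim xy+V(x,y),\qquad V(x,y):=\min\{(\eta x)^{1-r}y^r,\ (\eta x)^ry^{1-r}\}.\tag{13}$$

The second entry of the minimum may be included for the following reason. If $\eta x\le y$, it is at least the first entry. Otherwise it is at least $y\ge\beta(E,E')$.

Insert (13) into (5). Each of the two products is at most a constant times
$$\big(\varepsilon y_1+V(\varepsilon,y_1)\big)\big(\delta y_2+V(\delta,y_2)\big),$$
where $(y_1,y_2)$ is $(\varepsilon',\delta')$ or $(\delta',\varepsilon')$. We have $\varepsilon^{1-r}\delta^r=2^{mr}\varepsilon$ and $\delta^{1-r}\le\delta^r$. Also $y_1^{s_1}y_2^{s_2}\le2^{-nr}\delta'^{\,s_1+s_2}$ whenever $s_1,s_2\ge r$. Hence

$$\begin{aligned}
V(\varepsilon,y_1)V(\delta,y_2)&\le\eta\,\varepsilon^{1-r}\delta^ry_1^ry_2^{1-r}\le\varepsilon\delta'\,\eta\,2^{(m-n)r},\\
V(\varepsilon,y_1)\,\delta y_2&\le\eta^{1-r}\varepsilon^{1-r}\delta\,y_1^ry_2\le\varepsilon\delta'\,\eta^{1-r}(2^{m-n}\delta\delta')^r,\\
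\varepsilon y_1V(\delta,y_2)&\le\eta^{1-r}\varepsilon\,\delta^{1-r}y_1y_2^r\le\varepsilon\delta'\,\eta^{1-r}(2^{-n}\delta\delta')^r .
\end{aligned}$$

Each line is at most $\varepsilon\delta'T$, and the remaining term is $\varepsilon\varepsilon'\delta\delta'$. So $\theta\lesssim T+2^{-n}\delta\delta'$.

It remains to treat the case $T<2^{-n}\delta\delta'$, in which $\theta\lesssim2^{-n}\delta\delta'$. Define

$$E_\pm=\tfrac16(Q\pm2^{m/2}a)(Q\pm2^{m/2}a)^*,\qquad E'_\pm=\tfrac16(Q'\pm b)(Q'\pm b)^* .$$

These satisfy $0\le E_\pm\le2^m$, $\sigma(E_\pm)\le\delta$, $0\le E'_\pm\le1$ and $\tau(E'_\pm)\le\delta'$. Moreover $E_+-E_-=2^{m/2}A/3$ and $E'_+-E'_-=B/3$. One of the four covariances $\operatorname{cov}(E_\pm,E'_\pm)$ therefore has modulus at least $\sqrt{\theta\delta\delta'}/36$.

With $u=\sqrt{\theta\delta/\delta'}/36$, Lemma 8 gives $\delta'\phi(u)\lesssim\eta\,\delta\,2^{m(\alpha-1)}$. In the present case $u\lesssim1$, so $\phi(u)\gtrsim u^2$ and $\theta\lesssim\eta2^{m(\alpha-1)}$. Since $(\alpha-1)(1-r)=r$,

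$$\theta=\theta^{1-r}\theta^r\lesssim\eta^{1-r}2^{mr}(2^{-n}\delta\delta')^r\le T.\qquad∎$$

*Proof of Theorem 1.* By (6) and the first claim of Lemma 7, $\theta\lesssim\Phi_m/\Phi_n$. Together with (11), this gives $\theta J\lesssim\eta\,\Phi_m/\Phi_n$. Multiplying the bound of Lemma 9 by $\theta^r$ now eliminates $J$:

$$\theta^{1+r}\lesssim\eta^{1-r}2^{(m-n)r}(\theta J)^r\lesssim\eta\Big(\frac{2^m\Phi_m}{2^n\Phi_n}\Big)^r .$$

Set $\kappa=r/(1+r)\le1/3$ and $\Psi_m=(2^m\Phi_m)^\kappa$. This sequence depends only on $\mathbb D_f$ and $\alpha$. It satisfies (7) by Lemma 7, because $2\kappa\le1-\kappa$. Lemma 6 with $\lambda=\eta^{1/(1+r)}=\eta^{\alpha/(2\alpha-1)}$ proves (3).

Under the direct-sum property, Lemma 7 gives $\theta\lesssim\eta\,\Phi_m/\Phi_n$, and (6) gives $\theta\lesssim2^{(m-n)/2}$. Set $\kappa=\gamma/4$ and $\Psi_m=2^{\kappa m}\Phi_m^{1-2\kappa}$, which satisfies (7). A weighted geometric mean of the two bounds gives $\theta\lesssim\eta^{1-\gamma/2}\Psi_m/\Psi_n$. Apply Lemma 6 and absorb the logarithm into $\eta^{-\gamma/2}$. ∎

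## IV. Tightness of the lower bounds

Fix $1\le\alpha\le2$ and $f=f_\alpha$. Since $f''(x)=\alpha x^{\alpha-2}$ is non-increasing, so is
$$f(1+u)/u^2=\int_0^1(1-s)f''(1+su)\,ds\qquad(u\ge-1).$$
As $f(0)=1$, it follows that $f(x)\le(x-1)^2$.

Let $\sigma=\operatorname{diag}(q,p)$ with $0<p<1/2$ and $q=1-p$. Define

$$K=\frac1{4pq}\ \ \text{if }\alpha=2,\qquad K=\frac p4\,f(1+1/p)\ \ \text{if }\alpha<2 .$$

We first show that the maximal divergence from a nearly pure qubit state greatly exceeds the squared trace distance.

**Lemma 10.** *Every qubit state $\rho$ satisfies $D_f^{\max}(\rho\Vert\sigma)\ge K\|\rho-\sigma\|_1^2$.*

*Proof.* For $\alpha=2$ the right side equals $\chi^2_{\max}(\rho\Vert\sigma)$, so the claim follows from data processing.

Let $\alpha<2$. Since $f$ is superlinear, a classical pair of finite divergence that prepares $(\rho,\sigma)$ gives decompositions $\sigma=\sum_i\mu_i\xi_i$ and $\rho=\sum_i\mu_i(1+u_i)\xi_i$. Here the $\xi_i$ are states and $\sum_i\mu_iu_i=0$.

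Put $s_i=\langle1|\xi_i|1\rangle^{1/2}\le1$, so that $\sum_i\mu_is_i^2=p$. The Fuchs–van de Graaf inequality gives $\|\xi_i-|0\rangle\langle0|\|_1\le2s_i$. Hence $d:=\frac12\|\rho-\sigma\|_1\le\sum_i\mu_i|u_i|s_i$. Using the monotonicity above, then Jensen's inequality, then the monotonicity again with $d\le1$,

$$\sum_i\mu_if(1+u_i)\ge\sum_{s_i>0}\mu_is_i^2f(1+|u_i|/s_i)\ge p\,f(1+d/p)\ge p\,d^2f(1+1/p).\qquad∎$$

*Proof of Theorem 2.* Assume $K>1$. This holds for every $p$ if $\alpha=2$, and for small $p$ otherwise. Put $w=1/K$ and

$$\pi=\sigma\otimes\operatorname{diag}(w,1-w),\qquad\mathcal E(\rho)=\pi+w\sqrt{pq}\,\operatorname{Tr}[(S\otimes1)\rho]\ S\otimes|0\rangle\langle0| .$$

This map measures $S\otimes1$ and prepares one of the states $\pi\pm w\sqrt{pq}\,S\otimes|0\rangle\langle0|$. It is therefore a channel, and it fixes $\pi$. On traceless operators it has rank one, with nonzero eigenvalue $2w\sqrt{pq}<1$. So it is primitive, and Proposition 4 gives
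$$R(\mathcal E)=4pq\,w^2 .$$

Let $\rho_1$ be the first marginal of $\rho$. Put $z=\frac12\operatorname{Tr}[S\rho_1]$, $Y=\mathcal E(\rho)-\pi$ and $c_g=2g(p/q)/q$. Then $Y=2w\sqrt{pq}\,z\,S\otimes|0\rangle\langle0|$, and (4) gives

$$\chi^2_g(\mathcal E(\rho)\Vert\pi)=4pq\,w\,c_gz^2,\qquad\chi^2_g(\rho\Vert\pi)\ge\chi^2_g(\rho_1\Vert\sigma)\ge c_gz^2 .$$

Both inequalities are equalities for $\rho=(\sigma+zS)\otimes\operatorname{diag}(w,1-w)$. Hence, for every $g$,
$$\eta_{\chi^2_g}(\mathcal E,\pi)=t:=4pq\,w .$$

Now define

$$\mathbb D^{(t)}(\rho\Vert\rho')=\max\Big\{D_f^{\rm meas}(\rho\Vert\rho'),\ \min\big\{D_f^{\max}(\rho\Vert\rho'),\,K\|\rho-\rho'\|_1^2\big\}\Big\}.$$

It obeys data processing and lies between $D_f^{\rm meas}$ and $D_f^{\max}$, so it is a quantum $f$-divergence. At the output, $f(x)\le(x-1)^2$ gives

$$D_f^{\rm meas}(\mathcal E(\rho)\Vert\pi)\le\chi^2_{\min}(\mathcal E(\rho)\Vert\pi)=K\|Y\|_1^2 .\tag{14}$$

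Since $2|z|\le\|\rho_1-\sigma\|_1$, we also have $\|Y\|_1^2\le R(\mathcal E)\|\rho_1-\sigma\|_1^2$. By (14), Lemma 10 and data processing,

$$\mathbb D^{(t)}(\mathcal E(\rho)\Vert\pi)\le K\|Y\|_1^2\le R(\mathcal E)\,K\|\rho_1-\sigma\|_1^2\le R(\mathcal E)\,\mathbb D^{(t)}(\rho\Vert\pi).$$

Thus $\eta_{\mathbb D^{(t)}}(\mathcal E,\pi)\le R(\mathcal E)=t/K$, and Proposition 4 gives equality.

For $\alpha=2$, the value $t=(4pq)^2$ ranges over $(0,1)$, and $K=t^{-1/2}$. For $\alpha<2$, $t$ is continuous in $p$ and tends to $0$ with $p$, so all small values occur. If $1<\alpha<2$, then $K\asymp p^{1-\alpha}$ and $t\asymp p^\alpha$. If $\alpha=1$, then $K\asymp\log(1/p)\asymp\log(1/t)$. This proves the first part.

For the second part, put
$$G_K(\rho\Vert\rho')=\inf_\xi\big\{D_f^{\max}(\xi\Vert\rho')+K\|\rho-\xi\|_1^2\big\},$$
where $\xi$ ranges over states. This function is jointly convex and obeys data processing. It is at most both $D_f^{\max}(\rho\Vert\rho')$ and $K\|\rho-\rho'\|_1^2$. Lemma 10 and the triangle inequality give $G_K(\rho_1\Vert\sigma)\ge\frac K2\|\rho_1-\sigma\|_1^2$.

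Set $p_0=1$. Choose $p_1>p_2>\cdots$ tending to $0$ so fast that the corresponding $K_j$ increase and $h(t_j)\ge2/p_{j-1}$. Then

$$\mathbb D=\max\Big\{D_f^{\rm meas},\ \sup_{i\ge1}p_{i-1}G_{K_i}\Big\}$$

is a jointly convex quantum $f$-divergence. At the output of the $j$-th channel, every term is at most $K_j\|Y\|_1^2$. For $D_f^{\rm meas}$ this is (14). For $i\le j$ it follows from $K_i\le K_j$. For $i>j$, inequality (15) of the Appendix gives
$$p_{i-1}G_{K_i}\le p_jD_f^{\max}\le p_j\chi^2_{\max}=\frac{K_j\|Y\|_1^2}{4(1-p_j)}\le K_j\|Y\|_1^2 .$$
At the input, $\mathbb D(\rho\Vert\pi)\ge\frac12p_{j-1}K_j\|\rho_1-\sigma\|_1^2$. The SDPI constant is therefore at most $2R(\mathcal E_{t_j})/p_{j-1}\le h(t_j)R(\mathcal E_{t_j})$. ∎

## V. Application to specific families of $f$-divergences

Let $\Theta_f(t)$ be the infimum of $\eta_{\mathbb D_f}(\mathcal E,\pi)$ over all quantum $f$-divergences and all primitive channels, in any dimension, with $\inf_g\eta_{\chi^2_g}(\mathcal E,\pi)\ge t$. It is the best one-step bound on the rate that an extension of $D_f$ can give when (1) gives nothing below $t$.

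**Corollary 11.** *The following bounds hold, in items 2 and 3 for all sufficiently small $t$.*

1. *The $\chi^2$-divergence: for $0<t<1$,*
$$\frac{t^{3/2}}{\log^6(e/t)}\lesssim\Theta_{f_2}(t)\le t^{3/2}.$$
*The lower bound holds, with an absolute constant, for every $f\in\mathcal F_{\rm Pin}$.*

2. *Power divergences: for $1<\alpha<2$,*
$$\frac{t^{2-1/\alpha}}{\log^6(e/t)}\lesssim\Theta_{f_\alpha}(t)\lesssim t^{2-1/\alpha}.$$

3. *Relative entropy: for each $\gamma>0$ there is a $c_\gamma>0$ with*
$$c_\gamma\,t^{1+\gamma}\le\Theta_{f_1}(t)\lesssim\frac t{\log(1/t)} .$$

*Proof.* The upper bounds come from Theorem 2. For the lower bounds, (3) implies $t\lesssim\eta^{1/2}$, so $\log(e/\eta)\lesssim\log(e/t)$. Substitute this in (3) and solve for $\eta$. The function $f_\alpha$ satisfies (2) with exponent $\alpha$, and $f_1$ satisfies it with every exponent greater than $1$. ∎

For extensions of the relative entropy, the gain over (1) can thus be an unbounded factor, but not a power. By Theorem 1, no divergence with the direct-sum property gains a power either. The three families treated in [1] are locally $\chi^2_g$ and gain nothing. In particular, the divergences of Theorem 2 are not locally $\chi^2_g$ for any $g$ once their SDPI constant falls below $t$.

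Theorem 1 is informative only for small $\eta$. A bound with a weaker exponent and no constant holds throughout. For $g(x)=x^{-1/2}$, the number $\eta_{\chi_g^2}(\mathcal E,\sigma)$ is an eigenvalue, on traceless Hermitian operators, of $\mathcal E$ followed by its Petz map [7], [13]. Lemma 3(i) then gives $\eta_{\chi^2_g}\le\sqrt\eta$, so $\Theta_f(t)\ge t^2$ for all $t\in(0,1)$. We have not determined whether the logarithm in (3) is needed, nor the exact value of $\Theta_{f_2}(t)$ at fixed $t$.

## Appendix

The three proofs below use Matsumoto's reverse test [14]. Let $N=\sum_i\lambda_iP_i>0$ be a spectral decomposition with $\sigma(N)=1$. Prepare the state $\sigma^{1/2}P_i\sigma^{1/2}/\sigma(P_i)$ from the symbol $i$. This takes the distributions $(\lambda_i\sigma(P_i))_i$ and $(\sigma(P_i))_i$ to $\sigma^{1/2}N\sigma^{1/2}$ and $\sigma$. Hence

$$\mathbb D_f(\sigma^{1/2}N\sigma^{1/2}\Vert\sigma)\le\sigma(f(N)).\tag{15}$$

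*Proof of Lemma 3.* For traceless Hermitian $X$, put

$$F_\sigma(X)=\frac2{f''(1)}\limsup_{s\to0}\frac{\mathbb D_f(\sigma+sX\Vert\sigma)}{s^2},$$

where $s$ takes both signs. Then $F_\sigma(cX)=c^2F_\sigma(X)$ for real $c$. By the definition of the SDPI constant, $F$ satisfies (i) in place of $\|\cdot\|^2$.

Taylor expansion in (15) gives $F_\sigma(X_A)\le\sigma(A^2)$. Measuring the spectral projections $P_i$ of $A$ and applying Cauchy–Schwarz gives
$$\operatorname{Tr}[AX]^2\le\sigma(A^2)\sum_i\frac{\operatorname{Tr}[P_iX]^2}{\sigma(P_i)}\le\sigma(A^2)F_\sigma(X).$$

Define $\|X\|_\sigma=\inf\sum_iF_\sigma(X_i)^{1/2}$, the infimum being over finite decompositions $X=\sum_iX_i$ into traceless Hermitian operators. This is a seminorm. It inherits (i) and (ii) by linearity, and (ii) makes it a norm.

The direct-sum property and data processing imply that $\mathbb D_f$ is jointly convex. In that case $F_\sigma$ is convex, even and homogeneous of degree two. So $F_\sigma^{1/2}$ is already a norm and equals $\|\cdot\|_\sigma$. The direct-sum property also gives $F_{w\sigma\oplus(1-w)}(wX\oplus0)=wF_\sigma(X)$, which is (iii). ∎

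*Proof of Proposition 4.* In this proof constants may depend on $\pi$. Convexity and $f''(1)>0$ give $f(1+u)\ge cu^2/(1+|u|)$. Jensen's inequality and the Helstrom measurement then give $\mathbb D_f(\rho\Vert\pi)\ge c'\|\rho-\pi\|_1^2$ for all $\rho$. By (15), the reverse inequality holds near $\pi$ with another constant.

Since $\mathcal E^{\circ n}(\rho)\to\pi$ uniformly in $\rho$, for large $n$ the constant $\eta_{\mathbb D_f}(\mathcal E^{\circ n},\pi)$ is at most a fixed multiple of the squared $1\to1$ norm of $\mathcal E^{\circ n}$ on traceless Hermitian operators. Testing on states near $\pi$ gives the matching lower bound. Gelfand's formula identifies the limit. The spectral radius is at most the operator norm for $\|\cdot\|_\pi$, so Lemma 3(i) gives $R(\mathcal E)\le\eta_{\mathbb D_f}(\mathcal E,\pi)$. ∎

*Proof of Lemma 8.* For $\alpha=2$, Lemma 3 gives
$$\operatorname{cov}(E,E')^2\le\eta\,\sigma(E^2)\,\tau(E'^2)\le\eta Mxy .$$

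Let $\alpha<2$, and put $\tilde f(u)=f(1+u)$ for $u\ge0$. We have $f(1+u)\asymp u^2$ on $[-\frac12,1]$, so $f(1+u)\asymp\tilde f(|u|)$ for all $u\ge-\frac12$. Together with (2), this also gives

$$\frac{\phi(u)}{\phi(v)}\lesssim\frac{\tilde f(u)}{\tilde f(v)}\qquad(0\le u\le v,\ v>0).\tag{16}$$

Take $N=1+\frac12(E-\sigma(E))$ and $\rho=\sigma^{1/2}N\sigma^{1/2}$. Then $N\ge\frac12$, $|N-1|\le M/2$ and $\sigma(|N-1|)\le x$. By (15) and the convexity of $\tilde f$,
$$\mathbb D_f(\rho\Vert\sigma)\lesssim x\,\tilde f(M/2)/M .$$

Put $c=\operatorname{cov}(E,E')$ and $y_0=\tau(E')$. We may assume $y_0>0$, and then $-y_0\le c\le My_0$. Measure $\{E',1-E'\}$ at the output and keep only the first outcome's term. Using convexity again,
$$\mathbb D_f(\mathcal E(\rho)\Vert\tau)\ge y_0\,f\Big(1+\frac c{2y_0}\Big)\gtrsim y\,\tilde f(u),\qquad u:=\frac{|c|}{2y}\le\frac M2 .$$

Hence $y\tilde f(u)\lesssim\eta\,x\,\tilde f(M/2)/M$. By (16), $y\phi(u)\lesssim\eta\,x\,\phi(M/2)/M\le\eta\,xM^{\alpha-1}$. The lemma follows because $\phi(2u)\le4\phi(u)$. ∎
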